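# Distributed Source Encryption with Arbitrary Encoders: The Strong Converse and Its Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the separate encryption of $m$ correlated memoryless sources with correlated keys. Oohama and Santoso proved a strong converse for two terminals and a restricted class of cryptosystems. We allow arbitrary, possibly randomized, encoders, and measure leakage by the mutual information or by its maximum over plaintext distributions. Let the leakage budget at block length $n$ satisfy $2^{-o(n)}\le\varepsilon_n=o(n)$. For every $m$ we find the rate region and prove the strong converse, provided that no conditional source entropy equals the corresponding key entropy.

We then determine how fast the best probability of correct decoding vanishes at rates outside this region but interior to the Slepian–Wolf region. For two terminals, or for any number of terminals with independent keys, and apart from boundary cases, it is $(\varepsilon_n/n)^{\theta^*+o(1)}$. Here $\theta^*\in[1,m]$ is a single-letter hypercontractivity constant. When $\theta^*=1$ we also obtain the leading constant. The two leakage measures can give different exponents.

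## I. Introduction

In this paper we consider the distributed source encryption problem of Oohama and Santoso [1]. Separate terminals encrypt correlated sources with correlated keys, and a sink holding all the keys must recover all the sources.

The main theorem of [1] concerns two terminals. It identifies the admissible rates as the intersection of the Slepian–Wolf region $\mathcal R_{\rm sw}$ with a region $\mathcal R_{\rm key}$ given by the key entropies, whatever constants bound the error and the leakage. It applies to deterministic systems with two structural properties: the decrypted output does not depend on the keys, and there are as many correctly decoded plaintext pairs as ciphertext pairs. Its leakage measure is a maximized mutual information.

The strong converse was later studied under the ordinary mutual information, for two terminals in [2] and for one terminal in [3]. To our knowledge, the order at which the probability of correct decoding vanishes has not been determined.

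We impose no structural condition and allow any number $m$ of terminals. For budgets $2^{-o(n)}\le\varepsilon_n=o(n)$, under both the ordinary and the maximized mutual information, we prove two results.

- a) The admissible rates are those dominating a point of $\mathcal R_{\rm sw}\cap\mathcal R_{\rm key}$, for every error level in $(0,1)$. The converse needs no assumption. The direct part assumes that no conditional source entropy equals the corresponding key entropy (Theorem 3).
- b) Outside this region, in the interior of $\mathcal R_{\rm sw}$, the probability of correct decoding is at most $(1+o(1))\varepsilon_n/(nL)$ for an explicit $L>0$. For two terminals or independent keys, apart from boundary cases, its optimum is $(\varepsilon_n/n)^{\theta^*+o(1)}$. In those cases the first bound is attained exactly when $\theta^*=1$ (Theorem 4).

Part a) overlaps with [1], [2] when $m=2$ and the budget is constant. Part b) is the main contribution. Outside the region a successful transmission leaks order $n$ bits, so certain terminals can afford to transmit only with probability of order $\varepsilon_n/n$. They must transmit at the same time, and they have only their correlated observations with which to arrange this. In the cases named in b), we show that no cryptosystem beats this strategy by more than a constant factor.

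Our work draws on several earlier ideas. The underlying code, a Slepian–Wolf code masked by hashed keys, follows Santoso and Oohama [4]. Switching a single encoder off to trade error for leakage appears in Graves and Wong [5]. Lemma 1 is an information-spectrum bound in the manner of [6], and polymatroid intersection was applied to Slepian–Wolf coding by Han [7]. The relation between hypercontractivity, divergence inequalities and small sets is due to [8]–[11]; see also [12]. Liu, Cuff and Verdú [13] used hypercontractivity in a converse for key generation.

## II. Secure Source Coding Problem

### A. Preliminaries

*Sources and Keys:* Let $X=(X_1,\dots,X_m)$ and $K=(K_1,\dots,K_m)$ be random vectors on arbitrary finite alphabets. The plaintext $\mathbf X$ and the key $\mathbf K$ consist of $n$ independent copies of $X$ and of $K$. They are independent of each other.

*Random Variables and Sequences:* Put $[m]=\{1,\dots,m\}$. For $S\subseteq[m]$ write $X_S=(X_i)_{i\in S}$, and similarly for other variables. For $R\in\mathbb R^m$ write $R(S)=\sum_{i\in S}R_i$. Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$. The letter $p$ applied to a sequence denotes its probability. We set
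$$\sigma(S):=H(X_S|X_{S^c}).$$

*Conventions:* Logarithms have base 2. The symbol $\xi_n$ denotes a nonnegative quantity bounded by $2^{-\kappa n}$ for some $\kappa>0$, and it may change from line to line. Statements containing it are asserted for $n\ge n_0$. The constants $\kappa$ and $n_0$ depend only on the distributions, the rates and fixed auxiliary constants, and never on the cryptosystem or the budget.

By the Chernoff bound, for each $\eta>0$ the inequalities
$$p(\mathbf X_S|\mathbf X_{S^c})\le 2^{-n(\sigma(S)-\eta)},\qquad p(\mathbf K_S)\ge 2^{-n(H(K_S)+\eta)}\tag{1}$$
hold for all $S$ outside an event of probability $\xi_n$.

### B. Basic System Description

A cryptosystem of rate $R\in[0,\infty)^m$ works as follows.

1. *Source Processing:* Terminal $i$ observes $(\mathbf X_i,\mathbf K_i)$ and draws $C_i\in\mathcal C_i$ from a distribution $W_i(\cdot|\mathbf X_i,\mathbf K_i)$, where $|\mathcal C_i|\le2^{nR_i}$. The draws are conditionally independent given $(\mathbf X,\mathbf K)$. Deterministic encoders are a special case.
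2. *Transmission:* The ciphertext $C=(C_1,\dots,C_m)$ is public. The sink receives $\mathbf K$ privately.
3. *Sink Node Processing:* The sink outputs $\Psi(\mathbf K,C)$, where $\Psi$ is an arbitrary function.

Let $\mathcal E=\{\Psi(\mathbf K,C)=\mathbf X\}$ and $p_{\rm c}=\Pr[\mathcal E]$. Write $W_T=\prod_{i\in T}W_i$. The channel from the plaintexts to the ciphertexts of a set $T$ is
$$V_T(c_T|\mathbf x_T)=\sum_{\mathbf k_T}p(\mathbf k_T)W_T(c_T|\mathbf x_T,\mathbf k_T).\tag{2}$$

Define
$$\mathcal R_{\rm sw}:=\{R:R(S)\ge\sigma(S)\ \ \forall S\},\qquad \mathcal R_{\rm key}:=\{R:R(S)\le H(K_S)\ \ \forall S\},$$
$$g_R(T):=\max_{S\supseteq T}\{\sigma(S)-R(S\setminus T)\}.$$
The number $g_R(T)$ is the rate that the terminals in $T$ must carry when the others are limited by $R$.

**Property 1.** Let $R\in\mathcal R_{\rm sw}$. Then $g_R$ is supermodular and $g_R(\emptyset)=0$. For every submodular $f$ with $f(\emptyset)=0$, the following are equivalent.

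- i) $g_R(T)\le f(T)$ for all nonempty $T$.
- ii) Some $r\in\mathcal R_{\rm sw}$ satisfies $r\le R$ and $r(T)\le f(T)$ for all $T$.

Property 1 is proved in Appendix A. The next lemma replaces the Birkhoff–von Neumann type lemma of [1] and needs no structure.

**Lemma 1.** Fix $R$ and $\eta>0$. For every cryptosystem of rate $R$, every $T\subseteq[m]$ and every distribution $Q$ on $\mathcal C_T$,
$$\Pr\Big[\mathcal E\cap\big\{W_T(C_T|\mathbf X_T,\mathbf K_T)\le2^{n(g_R(T)-2\eta)}Q(C_T)\big\}\Big]\le\xi_n .$$
For $T=\emptyset$ we read $W_T=Q=1$.

Lemma 1 is proved in Appendix B.

## III. Main Results

### A. Security Criteria

**Definition 1.** We consider the two criteria
$$\Delta_{\rm MI}:=I(\mathbf X;C),\qquad \Delta_{\max}:=\max_{\bar{\mathbf X}}I(\bar{\mathbf X};\bar C).$$
The maximum is over all plaintexts $\bar{\mathbf X}$ independent of the keys, and $\bar C$ is the resulting ciphertext. We treat the two together, writing $\Delta$ for either one and setting
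$$Z_i:=(X_i,K_i)\ \text{ if }\Delta=\Delta_{\rm MI},\qquad Z_i:=K_i\ \text{ if }\Delta=\Delta_{\max}.$$

The criterion $\Delta_{\max}$ is the quantity $\overline\Delta_{\rm max-MI}$ of [1]. Remark 1 covers the other variant used there.

**Proposition 1.** Suppose that $\Delta\le\varepsilon$. Then there is a distribution $Q$ on $\mathcal C_{[m]}$, with marginals $Q_T$, such that
$$\jmath_T:=\log\frac{V_T(C_T|\mathbf X_T)}{Q_T(C_T)}\quad\text{satisfies}\quad\Pr[\jmath_T\ge t]\le\frac{\varepsilon}{t-\log e}$$
for all nonempty $T$ and all $t>\log e$. If $\Delta=\Delta_{\max}$, the bound also holds conditionally on $\mathbf X=\mathbf x$, for every $\mathbf x$.

Proposition 1 is proved in Appendix C.

*Reliability and Security:* Let $P_n(R,\varepsilon)$ be the supremum of $p_{\rm c}$ over cryptosystems of rate $R$ with $\Delta\le\varepsilon$. A *budget* is a positive sequence with $\varepsilon_n\ge2^{-o(n)}$. Every positive constant is a budget.

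**Definition 2.** Let $\delta\in(0,1)$. A vector $R\in[0,\infty)^m$ is *admissible* if, for every $\gamma>0$, we have $P_n(R+\gamma\mathbf 1,\varepsilon_n)\ge1-\delta$ for all large $n$. The set of admissible vectors is denoted by $\mathcal R(\{\varepsilon_n\},\delta)$.

### B. Coordination without Communication

Let $J\subseteq[m]$ be nonempty, and let $P$ be the distribution of $Z_J$, with marginals $P_i$. For $q>0$ define
$$\Lambda_n(q|Z_J):=\max\Big\{\mathbb E\prod_{i\in J}\beta_i(\mathbf Z_i):\ 0\le\beta_i\le1,\ \mathbb E\beta_i(\mathbf Z_i)\le q\Big\}.$$
This is the largest probability with which all terminals in $J$ act together if each acts with probability at most $q$. Its exponent is given by the hypercontractivity ribbon
$$\mathcal H(Z_J):=\Big\{\alpha\in[0,1]^J:\ \sum_{i\in J}\alpha_iD(Q_i\|P_i)\le D(Q\|P)\ \ \forall Q\ll P\Big\},$$
$$\theta(Z_J):=\max_{\alpha\in\mathcal H(Z_J)}\sum_{i\in J}\alpha_i .$$

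Call $J$ *synchronizable* if $|J|=1$, or if some nonconstant random variable is almost surely a function of $Z_i$ for each $i\in J$. The second condition says that there is a common part in the sense of Gács and Körner [14].

**Proposition 2.** Write $\Lambda_n(q)=\Lambda_n(q|Z_J)$ and $\theta=\theta(Z_J)$.

- a) For $q,t\in(0,1]$ we have $q^{|J|}\le\Lambda_n(q)\le q^\theta$ and $t^{|J|}\Lambda_n(q)\le\Lambda_n(tq)\le\Lambda_n(q)$.
- b) If $q_n\to0$ and $\log(1/q_n)=o(n)$, then $\Lambda_n(q_n)=q_n^{\theta+o(1)}$.
- c) We have $1\le\theta\le|J|$, with $\theta=|J|$ if the $Z_i$ are independent. Moreover, $\theta=1$ if and only if $J$ is synchronizable.

These facts belong to the theory in [8]–[12] and are not claimed as new. Appendix D proves them in the form we need.

### C. Strong Converse for the Distributed Source Encryption

For nonempty $T$ define the *key deficit* $a_T$, and let $L$ be the largest deficit:
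$$a_T:=g_R(T)-H(K_T),\qquad L=L(R):=\max_{T\ne\emptyset}a_T .$$
Call $J\subseteq[m]$ a *cover* if $a_T<0$ for every nonempty $T\subseteq J^c$. The set $[m]$ is always a cover, and $\emptyset$ is a cover exactly when $L<0$. Put
$$\mathcal R^*:=\{R:\ R\ge r\text{ for some }r\in\mathcal R_{\rm sw}\cap\mathcal R_{\rm key}\}.$$
Property 1 with $f(T)=H(K_T)$ gives
$$\mathcal R^*=\{R\in\mathcal R_{\rm sw}:L(R)\le0\}.\tag{3}$$

In the direct theorem, the terminals outside a cover always transmit. A terminal $i$ in the cover transmits only on an event $A_i$.

**Theorem 1.** Let $R$ be interior to $\mathcal R_{\rm sw}$, let $J$ be a cover, and fix $\lambda>\max\{L,0\}$. For $i\in J$ let $A_i$ be an event determined by $\mathbf Z_i$ and the private randomness of terminal $i$. Suppose that $\Pr[\bigcup_{i\in J}A_i]\le q\le1$. Then some cryptosystem of rate $R$ satisfies
$$p_{\rm c}\ge\Pr\Big[\bigcap_{i\in J}A_i\Big]-\xi_n,\qquad \Delta\le q\Big(n\lambda+m+3\log\frac eq\Big)+\xi_n,\tag{4}$$
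with $\xi_n$ independent of the events and of $q$. If $L<0$, taking $J=\emptyset$ and $q=0$ gives a deterministic system with $p_{\rm c}\ge1-\xi_n$ and $\Delta\le\xi_n$.

Theorem 1 is proved in Section IV. For the converse we also need, for nonempty $T$,
$$b_T:=g_R(T)-\sum_{i\in T}H(K_i).$$
Note that $b_T=a_T$ if $|T|=1$ or if the keys are independent. Let $\mathcal J$ be the family of sets that meet every $T$ with $b_T>0$.

**Theorem 2.** Fix $R\in[0,\infty)^m$. The following hold uniformly in $\varepsilon>0$.

- a) If $R\notin\mathcal R_{\rm sw}$, then $P_n(R,\varepsilon)\le\xi_n$.
- b) If $L>0$ and $0<\eta<L/4$, then
$$P_n(R,\varepsilon)\le\frac{\varepsilon}{n(L-4\eta)}+\xi_n .$$
- c) If some $b_T$ is positive and $b$ is the least positive one, then
$$P_n(R,\varepsilon)\le\sum_{J\in\mathcal J}\Lambda_n\Big(\frac{3m\varepsilon}{nb}\,\Big|\,Z_J\Big)+\xi_n .$$

*Proof:* a) Here $g_R(\emptyset)>0$. Apply Lemma 1 with $T=\emptyset$ and $2\eta=g_R(\emptyset)$.

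b) Take a system with $\Delta\le\varepsilon$, and take $Q$ from Proposition 1. Choose $T$ with $a_T=L$. By (2),
$$V_T(C_T|\mathbf X_T)\ge p(\mathbf K_T)\,W_T(C_T|\mathbf X_T,\mathbf K_T).\tag{5}$$
Combine (5) with (1) and with Lemma 1 for $Q_T$. Outside an event of probability $\xi_n$, correct decoding then implies $\jmath_T\ge n(L-3\eta)$. By Proposition 1 this has probability at most $\varepsilon/(n(L-3\eta)-\log e)$, which gives b).

c) Put $\eta=b/(2m+4)$. For each $T$ with $b_T>0$, apply Lemma 1 to the product distribution $\prod_{i\in T}Q_{\{i\}}$. Apply (5) and (1) to each singleton. Outside an event of probability $\xi_n$, correct decoding then implies
$$\sum_{i\in T}\jmath_{\{i\}}\ge n\big(b_T-(m+2)\eta\big)\ge\frac{nb}2\qquad\text{whenever }b_T>0 .$$
Let $B_i=\{\jmath_{\{i\}}\ge nb/(2m)\}$. The last display forces the set of those $i$ for which $B_i$ occurs to belong to $\mathcal J$. Hence
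$$p_{\rm c}\le\sum_{J\in\mathcal J}\Pr\Big[\bigcap_{i\in J}B_i\Big]+\xi_n .\tag{6}$$

The event $B_i$ depends only on $(\mathbf X_i,C_i)$. Let $\beta_i(\mathbf x_i,\mathbf k_i)$ be its probability when the input of terminal $i$ is $(\mathbf x_i,\mathbf k_i)$. Since the ciphertexts are conditionally independent,
$$\Pr\Big[\bigcap_{i\in J}B_i\Big]=\mathbb E\prod_{i\in J}\beta_i(\mathbf X_i,\mathbf K_i).\tag{7}$$

Put $q=3m\varepsilon/(nb)$. Under $\Delta_{\rm MI}$, Proposition 1 gives $\mathbb E\beta_i\le q$ for large $n$, so (7) is at most $\Lambda_n(q|Z_J)$. Under $\Delta_{\max}$, it gives $\mathbb E\beta_i(\mathbf x_i,\mathbf K_i)\le q$ for every $\mathbf x_i$. Conditioning on $\mathbf X$ then bounds (7) by $\Lambda_n(q|K_J)$. Substituting in (6) proves c). ∎

Combining Theorems 1 and 2, we first obtain the rate region.

**Theorem 3.** For either criterion, every budget $\varepsilon_n=o(n)$ and every $\delta\in(0,1)$,
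$$\mathcal R(\{\varepsilon_n\},\delta)\subseteq\mathcal R^* .$$
Equality holds if $H(X_S|X_{S^c})\ne H(K_S)$ for every nonempty $S$.

*Proof:* Let $R\notin\mathcal R^*$. By (3), either $R\notin\mathcal R_{\rm sw}$ or $L(R)>0$. The same holds for $R+\gamma\mathbf 1$ when $\gamma$ is small. Theorem 2 then gives $P_n(R+\gamma\mathbf 1,\varepsilon_n)\to0$.

Now let $R\in\mathcal R^*$. All the numbers $\sigma(S)-R(S\setminus T)-H(K_T)$ with $\emptyset\ne T\subseteq S$ are nonpositive. Those with $T=S$ are negative by hypothesis. The others become negative when $R$ is replaced by $R+\gamma\mathbf 1$. Thus $L(R+\gamma\mathbf 1)<0$, and Theorem 1 applies. ∎

**Remark 1.** The region in [1] is $\mathcal R_{\rm sw}\cap\mathcal R_{\rm key}$ itself, because the conditions imposed there exclude padded ciphertexts.

The converse of [1] maximizes the mutual information only over plaintexts in a key-independent set $\mathcal D$ of correct decoding. For systems having such a set, Theorems 2 and 3 hold under that criterion too, with $Z_i=K_i$. Indeed, the conditional bound of Proposition 1 then holds for $\mathbf x\in\mathcal D$, and $\mathcal E$ implies $\mathbf X\in\mathcal D$. Also, the code of Theorem 1 with $J=\emptyset$ has a key-independent output.

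Our main theorem gives the speed of this strong converse.

**Theorem 4.** Let $R$ be interior to $\mathcal R_{\rm sw}$ and outside $\mathcal R^*$, so that $L>0$. Let $\varepsilon_n$ be a budget, under either criterion.

a) For every $m$,
$$P_n(R,\varepsilon_n)\le(1+o(1))\min\Big\{1,\frac{\varepsilon_n}{nL}\Big\},$$
with equality if some cover is synchronizable.

b) Let $\varepsilon_n=o(n)$, and assume one of the following:

- $m=2$ and $\min\{a_{\{1\}},a_{\{2\}}\}\ne0$;
- $K_1,\dots,K_m$ are independent and no $a_T$ is zero.

Then
$$P_n(R,\varepsilon_n)=\Theta\Big(\max_{J\text{ cover}}\Lambda_n\Big(\frac{\varepsilon_n}n\Big|Z_J\Big)\Big)=\Big(\frac{\varepsilon_n}{n}\Big)^{\theta^*+o(1)},\qquad \theta^*:=\min_{J\text{ cover}}\theta(Z_J).$$

*Proof:* Put $q_n=\varepsilon_n/n$. Since $q_n\ge2^{-o(n)}$, every $\xi_n$ is negligible compared with any fixed positive power of $\min\{1,q_n\}$.

a) The upper bound follows from Theorem 2 b) by letting $\eta\downarrow0$.

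For the lower bound let $J$ be a synchronizable cover. Fix $L<\lambda<\lambda'$ and put $q=\min\{1,q_n/\lambda'\}$. If $|J|=1$, let $A_i$ be given by a private coin of bias $q$.

Otherwise let $G$ be a nonconstant common part. Each value of its $n$-letter sequence $\mathbf G$ has probability at most $\xi_n$. So some set of values has probability in $[q-\xi_n,q]$. Let every $A_i$ be the event that $\mathbf G$ lies in this set.

In both cases (4) gives $p_{\rm c}\ge q-\xi_n$ and, for large $n$,
$$\Delta\le q(n\lambda+o(n))+\xi_n\le qn\lambda'\le\varepsilon_n .$$
Letting $\lambda'\downarrow L$ proves a).

b) For the lower bound take any cover $J$, and put $\lambda=L+1$ and $t=1/(2m\lambda)$. Let the functions $\beta_i$ attain $\Lambda_n(tq_n|Z_J)$. Using a private coin, let $A_i$ occur with conditional probability $\beta_i(\mathbf Z_i)$. We may take $q=mtq_n$ in (4). This gives $\Delta\le(\frac12+o(1))\varepsilon_n$ and, by Proposition 2 a),
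$$p_{\rm c}\ge t^m\Lambda_n(q_n|Z_J)-\xi_n=(t^m-o(1))\,\Lambda_n(q_n|Z_J).$$

For the upper bound, first suppose that $m=2$ and some $a_{\{i\}}$ is negative. The other terminal alone is then a cover. So the maximum over covers equals $q_n$, and a) applies.

In all remaining cases $\mathcal J$ is exactly the family of covers. For independent keys this holds because $b_T=a_T\ne0$. For $m=2$ with $a_{\{1\}},a_{\{2\}}>0$, both families consist of $\{1,2\}$ alone. Theorem 2 c) and the scaling in Proposition 2 a) now give the upper bound. The exponent follows from Proposition 2 b). ∎

For two terminals the deficits are
$$a_1=\max\{H(X_1|X_2),\,H(X_1X_2)-R_2\}-H(K_1),$$
$$a_2=\max\{H(X_2|X_1),\,H(X_1X_2)-R_1\}-H(K_2),$$
$$a_{12}=H(X_1X_2)-H(K_1K_2).$$
With a constant budget, as in [1], Theorem 4 and Proposition 2 c) give the following.

**Corollary 1.** Let $m=2$ and $\varepsilon>0$. Let $R$ be interior to $\mathcal R_{\rm sw}$, with $L=\max\{a_1,a_2,a_{12}\}>0$.

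- i) If $\min\{a_1,a_2\}<0$, or if $Z_1$ and $Z_2$ have a nonconstant common part, then $P_n(R,\varepsilon)\sim\varepsilon/(nL)$.
- ii) If $a_1,a_2>0$ and there is no such common part, then $P_n(R,\varepsilon)=n^{-\theta+o(1)}$ with $\theta=\theta(Z_1,Z_2)\in(1,2]$.

Supermodularity of $g_R$ gives $a_1+a_2\le a_{12}$. So if $H(X_1X_2)\le H(K_1K_2)$, case i) applies at every such $R$. Case ii) occurs only when the total key entropy is below the source entropy.

**Example.** A pair of uniform bits with correlation coefficient $\rho\ge0$ has the ribbon $\{\alpha:(1-\alpha_1)(1-\alpha_2)\ge\rho^2\alpha_1\alpha_2\}$, by the Bonami–Beckner theorem (see [12]). Hence $\theta=2/(1+\rho)$. The ribbon of an independent product is the intersection of the ribbons (Appendix D).

Let $(X_1,X_2)$ consist of two independent such pairs with $\rho=1/2$, and let $(K_1,K_2)$ be one pair with $\rho=1/4$. Then $H(X_1|X_2)=H(X_2|X_1)\approx1.62$ and $H(K_i)=1$, so case ii) applies throughout the interior of $\mathcal R_{\rm sw}$. We obtain
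$$P_n(R,\varepsilon)=n^{-4/3+o(1)}\ \text{ under }\Delta_{\rm MI},\qquad P_n(R,\varepsilon)=n^{-8/5+o(1)}\ \text{ under }\Delta_{\max}.$$

**Remark 2.** For independent keys under $\Delta_{\max}$, Theorem 4 b) reads $P_n=\Theta((\varepsilon_n/n)^\nu)$, where $\nu$ is the smallest size of a cover.

**Remark 3.** If every $H(K_i)$ is positive, deterministic encoders attain the equality in Theorem 4 a) and the exponent in b). In a) with $J=\{i\}$, use $G=K_i$. In b), the functions built in Appendix D use the first $o(n)$ letters and one coin per terminal, of bias at least $2^{-o(n)}$. Give the terminals disjoint blocks of $\lfloor n/(2m)\rfloor$ letters in the second half of the sequence. Each coin can then be replaced by an event of that terminal's key on its block, which changes the bias by at most $\xi_n$.

**Remark 4.** We do not settle the boundary cases excluded in Theorems 3 and 4. For $m\ge3$ with dependent keys and no synchronizable cover, Theorems 1 and 2 give lower and upper bounds, but we have not shown that their orders always agree.

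## IV. Proof of Theorem 1

*Choice of Rates:* For $\gamma\ge0$ the function
$$f(T)=H(K_T)+\lambda\,1[T\cap J\ne\emptyset]-2\gamma|T|$$
is submodular, and $f(\emptyset)=0$. At $\gamma=0$ we have $g_R(T)<f(T)$ for every nonempty $T$, because $J$ is a cover and $\lambda>L$.

Hence for small $\gamma>0$ the vector $R'=R-2\gamma\mathbf 1$ lies in $\mathcal R_{\rm sw}$ and satisfies $g_{R'}\le f$. Apply Property 1 to $R'$ and add $\gamma\mathbf 1$ to the resulting vector. This gives $r$ in the interior of $\mathcal R_{\rm sw}$ with $r_i<R_i$ and
$$r(T)<H(K_T)+\lambda\,1[T\cap J\ne\emptyset]\qquad(T\ne\emptyset).\tag{8}$$
Put $M_i=\lceil2^{nr_i}\rceil$, $M_T=\prod_{i\in T}M_i$ and $\mathcal C_i=\mathbb Z_{M_i}$. For large $n$ we have $M_i\le2^{nR_i}$.

*Source Code:* There are maps $\phi_i$ from plaintexts to $\mathbb Z_{M_i}$ and a joint decoder $\psi$ with error probability $\xi_n$. This is the usual random binning argument [15]. The decoder looks for the unique sequence in the given bins with $p(\mathbf x_S|\mathbf x_{S^c})\ge2^{-n(\sigma(S)+\eta)}$ for all $S$. Its mean error is at most $\xi_n+\sum_{S\ne\emptyset}2^{n(\sigma(S)+\eta-r(S))}$, which is exponentially small for small $\eta$.

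*Hashed Keys:* Given maps $\chi_i$ from keys to $\mathbb Z_{M_i}$, put
$$\tilde K_i=\chi_i(\mathbf K_i),\qquad Y_S=M_S\,p_{\tilde K_S}(\tilde K_S).$$

**Lemma 2.** The maps $\chi_i$ can be chosen so that
$$\mathbb E\log Y_{J^c}\le\xi_n,\qquad \mathbb E\log\big(1+2^{-n\lambda}Y_{[m]}\big)\le\xi_n .$$

*Proof:* We use the Jensen argument of privacy amplification [16]. Choose all values of all the $\chi_i$ independently and uniformly. Fix $\mathbf K=\mathbf k$, and group the sequences $\mathbf k'_S$ according to the set $T=\{i\in S:\mathbf k'_i=\mathbf k_i\}$. Such a sequence has the same hash values as $\mathbf k_S$ with probability $M_T/M_S$. Therefore
$$\mathbb E_\chi Y_S\le1+\sum_{\emptyset\ne T\subseteq S}M_T\,p(\mathbf k_T).$$

For $0<s\le1$ and $y_j\ge0$ we have $\log(1+\sum_jy_j)\le s^{-1}(\log e)\sum_jy_j^s$. By Jensen's inequality, the mean over $\chi$ of the sum of the two quantities in the lemma is at most
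$$\frac{\log e}{s}\Big(\sum_{\emptyset\ne T\subseteq J^c}\mathbb E\big[(M_Tp(\mathbf K_T))^s\big]+2^{-ns\lambda}\sum_{T\subseteq[m]}\mathbb E\big[(M_Tp(\mathbf K_T))^s\big]\Big).$$
Each expectation is at most $2^m2^{ns(r(T)-H_{1+s}(K_T))}$, where $H_{1+s}$ is the Rényi entropy. Since $H_{1+s}\to H$ as $s\downarrow0$, (8) and $\lambda>0$ make the bound exponentially small for a small fixed $s$.

Both quantities are nonnegative for every $\chi$; the first equals $\log M_{J^c}-H(\tilde K_{J^c})$. So one choice of $\chi$ makes both small. ∎

*Description of the Procedure:*

1. *Encoding:* Terminal $i$ computes $\tilde C_i=\phi_i(\mathbf X_i)+\tilde K_i$ in $\mathbb Z_{M_i}$. It sends $C_i=0$ if $i\in J$ and $A_i$ does not occur. Otherwise it sends $C_i=\tilde C_i$.
2. *Decoding:* The sink outputs $\psi(C_1-\tilde K_1,\dots,C_m-\tilde K_m)$.

*Evaluation of Reliability:* Decoding is correct whenever all the $A_i$ occur and the source code makes no error. This gives the first bound in (4).

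*Evaluation of Security:* Under $\Delta_{\max}$, let $\mathbf X$ now denote an arbitrary plaintext independent of the keys. The events $A_i$ then do not involve the plaintext, so their probabilities are unchanged. Under $\Delta_{\rm MI}$, $\mathbf X$ is the actual source.

Let $\Sigma=(1_{A_i})_{i\in J}$, and let $U$ be the indicator of $\bigcup_{i\in J}A_i$. The second bound in (4) increases with $q$ on $[0,1]$, so we may assume that $q=\Pr[U=1]$. Terms conditioned on an event of probability zero are omitted below.

Put $F=\tilde C$ if $U=1$, and $F=\tilde C_{J^c}$ if $U=0$. Then $C$ is a function of $(\Sigma,F)$, and $U$ is a function of $\Sigma$. Hence
$$I(\mathbf X;C)\le H(\Sigma)+(1-q)I(\mathbf X;\tilde C_{J^c}|U=0)+qI(\mathbf X;\tilde C|U=1).\tag{9}$$

The first term is at most $H(U)+qm$. The second is at most
$$I(\mathbf X;\tilde C_{J^c}|U)\le I(\mathbf X;\tilde C_{J^c})+H(U)\le\log M_{J^c}-H(\tilde K_{J^c})+H(U)\le\xi_n+H(U),$$
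by Lemma 2. For the third term,
$$\begin{aligned}
qI(\mathbf X;\tilde C|U=1)&\le q\big(\log M_{[m]}-H(\tilde K|\mathbf X,U=1)\big)\\
&\overset{(a)}\le\mathbb E\big[U\log Y_{[m]}\big]+q\,\mathbb E\Big[\log\frac1{\Pr[U=1|\mathbf X]}\,\Big|\,U=1\Big]\\
&\overset{(b)}\le qn\lambda+\xi_n+q\log\frac1q .
\end{aligned}$$

Step (a) uses $\Pr[\tilde K=\tilde k\,|\,\mathbf x,U=1]\le p_{\tilde K}(\tilde k)/\Pr[U=1|\mathbf x]$, which holds because $\tilde K$ is independent of $\mathbf X$. Step (b) uses $\log Y\le n\lambda+\log(1+2^{-n\lambda}Y)$ and Lemma 2. It also uses that the conditional expectation equals $\log(1/q)-D(p_{\mathbf X|U=1}\|p_{\mathbf X})$.

Since $H(U)\le q\log(e/q)$, inserting the three bounds in (9) gives (4). ∎

## Appendix

### A. Proof of Property 1

Since $R\in\mathcal R_{\rm sw}$, we have $g_R(\emptyset)=0$. Write
$$g_R(T)=R(T)+\max_{S\supseteq T}\{\sigma(S)-R(S)\}.$$
The function $\sigma(S)=H(X)-H(X_{S^c})$ is supermodular. If $S,S'$ attain the maxima for $T,T'$, then $S\cup S'$ and $S\cap S'$ are feasible for $T\cup T'$ and $T\cap T'$. Hence $g_R$ is supermodular.

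Assume ii). For $S\supseteq T$ we have $f(T)\ge r(S)-r(S\setminus T)\ge\sigma(S)-R(S\setminus T)$, which is i).

Assume i). We use Frank's sandwich theorem [17]: if $g$ is supermodular, $f$ is submodular, $g\le f$ and $g(\emptyset)=f(\emptyset)=0$, then some $v\in\mathbb R^m$ satisfies $g(T)\le v(T)\le f(T)$ for all $T$.

Apply it to $g_R$, and set $r_i=\min\{v_i,R_i\}$. Then $r\le R$ and $r(T)\le f(T)$. Given $S$, let $T=\{i\in S:v_i\le R_i\}$. Then
$$r(S)=v(T)+R(S\setminus T)\ge g_R(T)+R(S\setminus T)\ge\sigma(S),$$
so $r\in\mathcal R_{\rm sw}$. ∎

### B. Proof of Lemma 1

Let $S\supseteq T$ attain $g_R(T)$. At a cost of $\xi_n$, restrict to plaintexts satisfying the first inequality of (1). The remaining probability is a sum of terms $p(\mathbf k)p(\mathbf x)W_{[m]}(c|\mathbf x,\mathbf k)$. In each of them $\Psi(\mathbf k,c)=\mathbf x$, and
$$p(\mathbf x)\le p(\mathbf x_{S^c})2^{-n(\sigma(S)-\eta)},\qquad W_T\le2^{n(g_R(T)-2\eta)}Q(c_T),\qquad W_{S\setminus T}\le1 .$$
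Since $g_R(T)-\sigma(S)=-R(S\setminus T)$, the sum is at most
$$2^{-n(R(S\setminus T)+\eta)}\sum_{\mathbf k,\mathbf x_{S^c},c}p(\mathbf k)p(\mathbf x_{S^c})Q(c_T)W_{S^c}(c_{S^c}|\mathbf x_{S^c},\mathbf k_{S^c})\sum_{\mathbf x_S}1[\Psi(\mathbf k,c)=\mathbf x].$$
The inner sum is at most one. Once it is removed, the outer sum equals $|\mathcal C_{S\setminus T}|\le2^{nR(S\setminus T)}$. The total is therefore at most $2^{-n\eta}$. ∎

### C. Proof of Proposition 1

Let $\mu,\nu$ be distributions with $D(\mu\|\nu)<\infty$, and let $B=\{\log(\mu/\nu)\ge t\}$. Using $y\ln(y/z)\ge y-z$ on $B^c$, we get
$$D(\mu\|\nu)\ge t\mu(B)+\big(\mu(B^c)-\nu(B^c)\big)\log e\ge(t-\log e)\,\mu(B).\tag{10}$$

Under $\Delta_{\rm MI}$, let $Q$ be the distribution of $C$. Apply (10) to the joint distribution of $(\mathbf X_T,C_T)$ and the product of its marginals. The divergence is $I(\mathbf X_T;C_T)\le\varepsilon$.

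Under $\Delta_{\max}$, let $Q$ be the capacity-achieving output distribution of the channel $V_{[m]}$. It satisfies $D(V_{[m]}(\cdot|\mathbf x)\|Q)\le\Delta_{\max}$ for every input $\mathbf x$ [18, Theorem 4.5.1]. Taking marginals gives $D(V_T(\cdot|\mathbf x_T)\|Q_T)\le\varepsilon$. Now (10) gives the conditional bound, and averaging over $\mathbf X$ gives the unconditional one. ∎

### D. Proof of Proposition 2

We first show that the ribbon of an independent product is the intersection of the ribbons. Let $Z\sim P$ and $Z'\sim P'$ be independent, and let $\alpha$ lie in both ribbons. For $Q\ll P\times P'$,
$$\begin{aligned}
D(Q\|P\times P')&=D(Q_Z\|P)+D(Q_{Z'|Z}\|P'|Q_Z)\\
&\ge\sum_i\alpha_i\big[D(Q_{Z_i}\|P_i)+D(Q_{Z'_i|Z}\|P'_i|Q_Z)\big]\\
&\ge\sum_i\alpha_iD(Q_{Z_iZ'_i}\|P_i\times P'_i).
\end{aligned}$$
The last step replaces conditioning on $Z$ by conditioning on $Z_i$, using convexity. The reverse inclusion follows by taking $Q=Q_Z\times P'$ or $Q=P\times Q_{Z'}$. In particular, $P^n$ has the same ribbon as $P$.

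*Part a).* Constant functions give $\Lambda_n(q)\ge q^{|J|}$. The function $\Lambda_n$ is nondecreasing, and multiplying each $\beta_i$ by $t$ gives the scaling bound.

For the upper bound let the $\beta_i$ be feasible, with $\Lambda=\mathbb E\prod_i\beta_i>0$. Put $Q=P^n\prod_i\beta_i/\Lambda$. Then
$$D(Q\|P^n)=\log\frac1\Lambda+\sum_i\mathbb E_Q\log\beta_i,\qquad D(Q_i\|P_i^n)\ge\mathbb E_Q\log\beta_i+\log\frac1q,$$
where the inequality is the variational formula for divergence. With $\alpha$ attaining $\theta$, we obtain
$$\theta\log\frac1q\le\log\frac1\Lambda+\sum_i(1-\alpha_i)\,\mathbb E_Q\log\beta_i\le\log\frac1\Lambda .$$

*Part b).* Fix $\eta>0$. The compact set $\{\alpha\in[0,1]^J:\sum_i\alpha_i\ge\theta+\eta\}$ is covered by the open sets on which one of the inequalities defining $\mathcal H$ fails. So finitely many distributions $Q^j\ll P$ already force $\sum_i\alpha_i<\theta+\eta$ on $[0,1]^J$. Linear programming duality gives $t_j,s_i\ge0$ with
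$$s_i+\sum_jt_jD(Q^j_i\|P_i)\ge1\quad(i\in J),\qquad \sum_is_i+\sum_jt_jD(Q^j\|P)<\theta+\eta .$$

Discard the indices with $t_j=0$, and put $u=\log(1/q_n)$. Take consecutive disjoint blocks of lengths $N_j=\lfloor t_ju\rfloor$, whose total length is $o(n)$. Choose $N_j$-types $\hat Q^j\ll P$ converging to $Q^j$.

Let $\beta_i(\mathbf z_i)=2^{-s_iu}$ if block $j$ of $\mathbf z_i$ has type $\hat Q^j_i$ for every $j$, and let $\beta_i(\mathbf z_i)=0$ otherwise. Let $d$ be the alphabet size of $Z_J$. The standard bounds on the probability of a type class give
$$\mathbb E\beta_i\le2^{-s_iu-\sum_jN_jD(\hat Q_i^j\|P_i)}\le q_n^{1-o(1)},$$
$$\mathbb E\prod_i\beta_i\ge2^{-u\sum_is_i}\prod_j(N_j+1)^{-d}\,2^{-N_jD(\hat Q^j\|P)}\ge q_n^{\theta+\eta+o(1)} .$$
Multiplying each $\beta_i$ by a factor $q_n^{o(1)}\le1$ makes it feasible. Since $\eta$ is arbitrary, this and part a) prove b).

*Part c).* The unit vectors lie in $\mathcal H$ by data processing, so $1\le\theta\le|J|$. If the $Z_i$ are independent, then
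$$D(Q\|P)-\sum_iD(Q_i\|P_i)=D\Big(Q\,\Big\|\prod_iQ_i\Big)\ge0,$$
so $\theta=|J|$.

If $G$ is a nonconstant common part, let $Q$ be $P$ conditioned on one value of $G$. Then $D(Q_i\|P_i)=D(Q\|P)>0$ for all $i$, so $\theta=1$.

Conversely, let $|J|\ge2$ and $\theta=1$. For each integer $k\ge1$, the vector with all entries $(1+1/k)/|J|$ is outside $\mathcal H$. Let $Q^k\ne P$ violate the corresponding inequality. Each ratio $D(Q^k_i\|P_i)/D(Q^k\|P)$ is at most one, so all these ratios tend to one.

On the support of $P$ write $Q^k=P(1+\tau_kw_k)$, with $\tau_k>0$, $\mathbb Ew_k=0$ and $\mathbb Ew_k^2=1$. Along a subsequence, $\tau_k\to\tau$ and $w_k\to w$.

If $\tau>0$, the limiting distribution attains equality in data processing for every $i$. Strict convexity of $y\log y$ gives $w=\mathbb E[w|Z_i]$ almost surely.

If $\tau=0$, a second-order expansion shows that the $i$th ratio tends to $\mathbb E\big[(\mathbb E[w|Z_i])^2\big]$. This limit equals $1=\mathbb Ew^2$, so again $w=\mathbb E[w|Z_i]$ almost surely.

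In both cases $w(Z_J)$ is a nonconstant common part. ∎
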